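# LATTICE STRUCTURE IMPLIES SPLITTING FOR REGULAR OR PERFECT BANACH M-SPACES OF FINITE RANK

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $(\Omega,\mu)$ be a σ-finite measure space and $X$ a Banach M-space (Banach $L^\infty$-module) of measurable functions $x\colon\Omega\to\mathbb R^m$ with full vector support. Suppose that $X$ is regular (for instance, separable or reflexive) or perfect (for instance, a generalized Orlicz space). We prove that $X$ is isomorphic to a Banach lattice if and only if it splits, that is, a measurable change of basis in $\mathbb R^m$ turns it into a product of Köthe spaces. Splitting is also equivalent to local unconditional structure, to being uniformly homeomorphic to a Banach lattice, and to the existence of a Lipschitz truncation operator. This extends a theorem of Casazza and Kalton from sequence spaces to arbitrary σ-finite measures. For nonatomic measures we characterize the non-solid generalized Orlicz spaces that are isomorphic to Banach lattices. We also show that a finitely generated spectral measure on a space with local unconditional structure, such as $L^p$, decomposes that space into a direct sum of cyclic subspaces.

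2020 *Mathematics Subject Classification*: Primary 46E30, 46B42; Secondary 46B80, 47B40, 47H30.

*Key words and phrases*: Banach M-space, non-solid Orlicz space, Banach lattice, local unconditional structure, superposition operator, spectral multiplicity.

**Introduction.** This paper asks which non-solid spaces of vector functions are solid spaces in disguise. It gives the answer for regular or perfect spaces of finite rank (Theorem 3.3 in Section 3, Theorems 4.2–4.3 in Section 4).

The question is suggested by the work of H. T. Nguyêñ and D. Pączka [17]. They estimate Clarke's generalized gradient of an integral functional twice: on solid spaces by scalar majorants, and on non-solid Banach M-spaces by a separate technique of multivalued majorants. Some M-spaces are non-solid only because of the choice of coordinates. A measurable change of basis turns them into a product $K_1\times\dots\times K_m$ of Köthe spaces, and we then say that they *split*.

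One might expect many other ways of making a space solid, since an isomorphism onto a Banach lattice need not respect the measure space, and a change of variables need not be linear. We show that these give nothing more. For a regular or perfect Banach M-space $X\subset L^0(\Omega,\mathbb R^m)$ with full support, the following conditions are equivalent:

$(S1)$ $X$ splits;

$(S2)$ $X$ is isomorphic to a Banach lattice;

$(S3)$ $X$ has local unconditional structure (l.u.st.) in the sense of Gordon and Lewis;

$(S4)$ $X$ is uniformly homeomorphic to a Banach lattice;

$(S5)$ $X$ admits a Lipschitz truncation.

The truncations in $(S5)$ are defined in Section 4. They turn an integral functional that is Lipschitz on balls into a globally Lipschitz one. For spaces that are neither regular nor perfect, $(S3)$ does not imply $(S1)$ (Remark 3.4).

The closest earlier result is due to P. G. Casazza and N. J. Kalton [2]. If a space with l.u.st. has an unconditional decomposition into subspaces of bounded dimension, then it has an unconditional basis made of bases of these subspaces. This is $(S3)\Rightarrow(S1)$ for regular spaces over a purely atomic measure. Before that, W. B. Johnson, J. Lindenstrauss and G. Schechtman [8] had shown that the Kalton–Peck space [11] fails l.u.st. Our use of random signs, and the plan of splitting off one dimension at a time, are modelled on this atomic theory.

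Two obstacles prevent a reduction to the atomic case. Spaces of simple functions need not be uniformly complemented in $X$, so l.u.st. does not pass to them automatically. Moreover, a weak limit of rank-one matrix functions need not have rank one. We therefore pass to the limit with measures on the set of rank-one matrices, and afterwards replace each measure by finitely many atoms. The result is a description of the multiplication operators that factor through a Banach lattice (Theorem 3.2). Condition $(S4)$ is handled by combining it with a linearization theorem of Johnson, B. Maurey and Schechtman [9]. Condition $(S5)$ needs a different argument.

The theorem has a consequence in the multiplicity theory of W. G. Bade [1]. On Hilbert space, a finitely generated spectral measure gives a decomposition into cyclic subspaces, because it is similar to a self-adjoint one [18]. J. Dieudonné [5] showed that such a decomposition can fail on a Banach space, already in multiplicity two (see also [12], and [13] for $\mathcal L_1$- and $\mathcal L_\infty$-spaces). Theorem 6.1 establishes it on every space with l.u.st.

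Section 1 fixes terminology and Section 2 contains four lemmas. The linear results are in Section 3 and the nonlinear ones in Section 4. Section 5 treats non-solid Orlicz spaces and Kalton–Peck function spaces, and Section 6 treats spectral measures.

**1. Terminology and preliminary facts.** The measure space $(\Omega,\mathfrak A,\mu)$ is complete and σ-finite. The scalar field $\mathbb K$ is $\mathbb R$ or $\mathbb C$, except in Sections 4–5, where it is $\mathbb R$. We put $\langle u,v\rangle=\sum_i u_iv_i$ on $\mathbb K^m$.

A Banach space $X\subset L^0(\Omega,\mathbb K^m)$ is a *Banach M-space* [16] if $\alpha x\in X$ and $\|\alpha x\|_X\le\|\alpha\|_\infty\|x\|_X$ for all $\alpha\in L^\infty$, $x\in X$. For $m=1$ this is a *Köthe space*.

By exhaustion (see [16]), $\Omega$ can be partitioned into sets $\Omega_0,\dots,\Omega_m$ with the following property. On $\Omega_r$ there are $r$ pointwise linearly independent elements of $X$ whose pointwise span contains every $x\in X$ almost everywhere (a.e.). We call $r$ the *rank* of $X$ on $\Omega_r$. Each piece can be treated separately, with these elements as coordinates. Hence in Sections 1–5 *all spaces have full support*: there is a *frame* $e_1,\dots,e_m\in X$, whose values form a basis of $\mathbb K^m$ a.e. In the coordinates given by a frame,
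$$L^\infty(\Omega,\mathbb K^m)\subset X\quad\text{continuously.}\tag{1.1}$$

The *associate space* $X'$ is the Banach M-space of all measurable $x'$ with
$$\|x'\|_{X'}:=\sup\Big\{\int_\Omega|\langle x,x'\rangle|\,d\mu:\|x\|_X\le1\Big\}<\infty .$$
It is isometric to a subspace of $X^*$. The space $X$ is *perfect* if $X''=X$ with equivalent norms. It is *regular* if $\|1_{A_k}x\|_X\to0$ whenever $x\in X$ and $A_k\downarrow\emptyset$.

If $X$ is not regular, there are $x\in X$ and disjoint sets $B_k$ with $\inf_k\|1_{B_k}x\|_X>0$, so $X$ contains $\ell^\infty$. Thus separable and reflexive M-spaces are regular. For regular $X$ the Radon–Nikodym theorem gives $X^*=X'$. Consequently, if $X$ is regular or perfect, there is $c_X$ with
$$\|x\|_X\le c_X\sup\Big\{\int_\Omega|\langle x,x'\rangle|\,d\mu:\|x'\|_{X'}\le1\Big\}\qquad(x\in X).\tag{1.2}$$
It follows that $X'$ has full support. Pairing with a frame of $X'$ shows that a convergent sequence in $X$ has an a.e. convergent subsequence.

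Let $Y\subset L^0(\Omega,\mathbb K^n)$ be another Banach M-space. A *multiplier* from $X$ to $Y$ is a measurable matrix function $T$ for which $x\mapsto T(\cdot)x(\cdot)$ is bounded from $X$ to $Y$. Its rank is always understood pointwise. The multipliers of $X$ into itself form an algebra and an $L^\infty$-module.

We say that $X$ *splits* if there are Köthe spaces $K_j$ and a measurable $A\colon\Omega\to GL_m(\mathbb K)$ such that $x\mapsto Ax$ is an isomorphism of $X$ onto $K_1\times\dots\times K_m$. This product is a Köthe space on $m$ copies of $\Omega$.

An operator *factors through a Banach lattice $Z$ with constant $C$* if it equals $\beta a$, where $a$ is a linear map into $Z$, $\beta$ is a linear map on $Z$, and $\|a\|\|\beta\|\le C$. A Banach space has *l.u.st.* [7] if the inclusions of its finite-dimensional subspaces factor through Banach lattices with a common constant. Every complemented subspace of a Banach lattice has l.u.st.

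**2. Auxiliary lemmas.**

LEMMA 2.1. *Let $X,Y$ be both regular or both perfect. If a measurable matrix function $T$ satisfies*
$$\int_\Omega|\langle Tx,y'\rangle|\,d\mu\le C\|x\|_X\|y'\|_{Y'}\qquad(x\in X,\ y'\in Y'),$$
*then $T$ is a multiplier from $X$ to $Y$.*

*Proof.* The perfect case is immediate. In the regular case choose coordinates in which (1.1) holds for $Y$. Given $x\in X$, put $A_k=\{|Tx|\le k\}$. Then $1_{A_k}Tx\in Y$, and (1.2) gives
$$\|1_{A_l\setminus A_k}Tx\|_Y\le c_YC\|1_{\Omega\setminus A_k}x\|_X\to0\qquad(l>k\to\infty).$$
So $1_{A_k}Tx$ converges in $Y$, and its limit agrees with $Tx$ on every $A_k$. The norm estimate follows from (1.2). ∎

LEMMA 2.2. *A Banach M-space $X$ splits if and only if the identity is a finite sum of multipliers of $X$ of rank at most one.*

*Proof.* For necessity use the coordinate projections. Conversely, let $I=T_1+\dots+T_N$ be such a sum, and let $Q$ be an idempotent multiplier of constant rank $r\ge1$. Since $\sum_j\operatorname{tr}(QT_jQ)=r$, for a.a. $s$ there is a first index $j=j(s)$ with $|\operatorname{tr}(QT_jQ)(s)|\ge1/N$. Put
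$$\pi(s)=\frac{(QT_{j(s)}Q)(s)}{\operatorname{tr}(QT_{j(s)}Q)(s)} .$$
This is a finite sum of $L^\infty$-multiples of multipliers, hence a multiplier. It has rank one and trace one, so it is idempotent. Also $Q\pi=\pi Q=\pi$, so $Q-\pi$ is an idempotent multiplier of rank $r-1$.

Starting from $Q=I$, we obtain mutually annihilating rank-one idempotent multipliers $\pi_1,\dots,\pi_m$ with sum $I$. Write $\pi_j(s)u=\langle u,a_j(s)\rangle b_j(s)$ with measurable $a_j,b_j$. The space $K_j=\{\alpha:\alpha b_j\in X\}$ with norm $\|\alpha b_j\|_X$ is a Köthe space isometric to $\pi_jX$. The matrix $A$ with rows $a_j$ gives the splitting. ∎

Denote by $S$ the compact set of $n\times m$ matrices of rank one and Euclidean norm one.

LEMMA 2.3. *Let $\nu$ be a finite positive measure on $S$ and $N=2mn+1$. There are matrices $T_1,\dots,T_N$ of rank at most one such that*
$$\sum_jT_j=\int_SR\,d\nu(R),\qquad \sum_j|\langle T_ju,v\rangle|\le mn\int_S|\langle Ru,v\rangle|\,d\nu(R)\tag{2.1}$$
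*for all $u\in\mathbb K^m$, $v\in\mathbb K^n$.*

*Proof.* Assume $\nu\ne0$ and let $V$ be the linear span of $\operatorname{supp}\nu$. The formula $\ell\mapsto\int|\ell|\,d\nu$ defines a norm on $V^*$. Let $\|\cdot\|_\nu$ be the dual norm on $V$. Auerbach's lemma gives functionals $\ell_1,\dots,\ell_{\dim V}$ of norm one with $\|R\|_\nu\le\sum_i|\ell_i(R)|$. Hence
$$\kappa:=\int_S\|R\|_\nu\,d\nu(R)\le\dim V\le mn .$$
The matrix $\kappa^{-1}\int R\,d\nu$ is the barycentre of a probability measure on the compact set $\{R/\|R\|_\nu:R\in\operatorname{supp}\nu\}$. The real dimension of $V$ is at most $2mn$. By Carathéodory's theorem, $\int R\,d\nu=\sum_{j\le N}T_j$, where the $T_j$ are multiples of points of $\operatorname{supp}\nu$ and $\sum_j\|T_j\|_\nu=\kappa$. Finally,
$$|\langle T_ju,v\rangle|\le\|T_j\|_\nu\int_S|\langle Ru,v\rangle|\,d\nu(R)$$
by the definition of the dual norm. ∎

LEMMA 2.4. *Let $F\colon\mathbb R^m\to\mathbb R^m$ be a bounded $C^1$ map with $DF(0)=I$. Then the real algebra $\mathcal A$ generated by the matrices $DF(u)$, $u\in\mathbb R^m$, contains a matrix with $m$ distinct real eigenvalues.*

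*Proof.* Choose a decomposition $\mathbb R^m=E_1\oplus\dots\oplus E_k$ in which $\mathcal A$ is block upper triangular and the diagonal blocks are irreducible representations. Then the component $F_i$ depends only on $(u_i,\dots,u_k)$. Its restriction $\varphi_i\colon E_i\to E_i$ is bounded, and $D\varphi_i(0)=I$.

Suppose that the representations on $E_i$ and $E_j$ are equivalent, with $i<j$. Then $D_iF_i(u)=B\,D_jF_j(u)B^{-1}$ for a fixed $B$ and all $u$. The right side does not depend on $u_i$. Thus $D\varphi_i\equiv I$, which contradicts boundedness.

By Schur's lemma the commutant of the $i$th representation is a real division algebra. If it were larger than $\mathbb R$, it would contain $J$ with $J^2=-I$. Then $\varphi_i$ would be holomorphic for the complex structure $J$, hence constant by Liouville's theorem. This is again a contradiction.

The representations are therefore pairwise inequivalent and have scalar commutants. By the Jacobson density theorem, $\mathcal A$ maps onto $\prod_i\operatorname{End}(E_i)$. A preimage of a diagonal matrix with distinct entries has the required property. ∎

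**3. Lattice factorizations on non-solid Banach M-spaces.** We say that a multiplier $T$ from $X$ to $Y$ has the *L-property* with constant $C$ if the following holds. For all finite-dimensional subspaces $F\subset X$ and $G\subset Y'$ there are a Banach lattice $Z$ and linear maps $a\colon F\to Z$, $b\colon G\to Z^*$ such that $\|a\|\|b\|\le C$ and
$$\int_\Omega\langle Tx,y'\rangle\,d\mu=(by')(ax)\qquad(x\in F,\ y'\in G).$$
Equivalently, the induced operator $F\to G^*$ factors through a Banach lattice with constant $C$.

LEMMA 3.1. *Let $X\subset L^0(\Omega,\mathbb K^m)$ and $Y\subset L^0(\Omega,\mathbb K^n)$ be Banach M-spaces, and let $Y'$ have full support. If $T$ has the L-property with constant $C$, then $T=\sum_{j=1}^{2mn+1}T_j$, where the $T_j$ are measurable, have rank at most one, and satisfy*
$$\sum_j\int_\Omega|\langle T_jx,y'\rangle|\,d\mu\le3mnC\,\|x\|_X\|y'\|_{Y'}\qquad(x\in X,\ y'\in Y').\tag{3.1}$$

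*Proof.* Measurable changes of basis preserve the hypothesis and the conclusion. So we may assume that (1.1) holds for both $X$ and $Y'$. The entries of $T$ are then integrable. The argument has four steps.

*Step 3.1: A finite partition.* Let $\mathcal P=\{A_k\}$ be a finite partition of $\Omega$ into sets of positive measure. Apply the L-property to the spaces $F,G$ of $\mathcal P$-simple functions.

The space $aF$ lies in a principal ideal of $Z$, which is a space $C(H)$ by Kakutani's theorem [14]. The functionals in $bG$ restrict to measures on $H$. Since $G$ is finite-dimensional, these measures have bounded densities with respect to one finite positive Radon measure $\tau$. Regard $ax$ and $by'$ as functions on $H$. For $\theta\in C(H)$ with $|\theta|\le1$ we have $\|\theta\,ax\|_Z\le\|ax\|_Z$. Taking the supremum over such $\theta$ gives the inequality in
$$\int_\Omega\langle Tx,y'\rangle\,d\mu=\int_Hax\cdot by'\,d\tau,\qquad\int_H|ax|\,|by'|\,d\tau\le C\|x\|_X\|y'\|_{Y'}.\tag{3.2}$$

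Write $a(1_{A_k}u)(t)=\langle u,a_k(t)\rangle$ and $b(1_{A_k}v)(t)=\langle b_k(t),v\rangle$. Define matrices of rank at most one by $R_k(t)u=\langle u,a_k(t)\rangle b_k(t)$. By (3.2),
$$\int_HR_k\,d\tau=\int_{A_k}T\,d\mu.\tag{3.3}$$

*Step 3.2: Random signs.* Let $x=\sum_k1_{A_k}u_k$ and $y'=\sum_k1_{A_k}v_k$. Multiplying the $u_k$ and the $v_k$ by two independent families of random signs changes neither norm. Average the inequality in (3.2) and use Khintchine's inequality $\mathbb E|\sum_k\varepsilon_kc_k|\ge3^{-1/2}(\sum_k|c_k|^2)^{1/2}$ twice. This gives
$$\int_H\Big(\sum_k|\langle u_k,a_k\rangle|^2\Big)^{1/2}\Big(\sum_k|\langle b_k,v_k\rangle|^2\Big)^{1/2}d\tau\le3C\|x\|_X\|y'\|_{Y'} .$$
By the Cauchy–Schwarz inequality,
$$\sum_k\int_H|\langle R_ku_k,v_k\rangle|\,d\tau\le3C\|x\|_X\|y'\|_{Y'}.\tag{3.4}$$
Taking for $x,y'$ the constant coordinate vectors shows that $\sum_k\int_H|R_k|\,d\tau\le C_0$, with $C_0$ independent of $\mathcal P$.

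*Step 3.3: Passage to the limit.* Extend each real $\varphi\in C(S)$ to all matrices of rank at most one by positive homogeneity of degree one. For $A\in\mathfrak A$ put
$$\Lambda_{\mathcal P}(A,\varphi)=\sum_{k:\,A_k\subset A}\int_H\varphi(R_k)\,d\tau ,$$
where inclusions are taken modulo null sets. These numbers are bounded by $C_0\|\varphi\|_\infty$. Let $\Lambda(A,\varphi)$ be their limit along an ultrafilter that contains the refinement filter on partitions.

Then $\Lambda$ is linear and positive in $\varphi$. It is finitely additive in $A$ and vanishes on null sets. Let $\Lambda_c(\cdot,\varphi)$ be its countably additive part [19]. Taking this part is a linear operation, and $0\le\Lambda_c\le\Lambda$ when $\varphi\ge0$.

Thus $\varphi\mapsto d\Lambda_c(\cdot,\varphi)/d\mu$ is a positive operator from $C(S)$ to $L^1(\mu)$. As $C(S)$ is separable, there is a weak* measurable family of finite positive measures $\nu_s$ on $S$ with
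$$\Lambda_c(A,\varphi)=\int_A\int_S\varphi\,d\nu_s\,d\mu(s).$$

Let $\varphi$ be the real or imaginary part of a matrix entry. By (3.3), $\Lambda(A,\varphi)$ is the integral over $A$ of the corresponding part of $T$. This is already countably additive, so
$$\int_SR\,d\nu_s(R)=T(s)\quad\text{a.e.}\tag{3.5}$$

For fixed simple $x,y'$, inequality (3.4) holds for all sufficiently fine $\mathcal P$. Pass to the limit and use $\Lambda_c\le\Lambda$ for the functions $\varphi(R)=|\langle Ru,v\rangle|$. We obtain
$$\int_\Omega\int_S|\langle Rx(s),y'(s)\rangle|\,d\nu_s(R)\,d\mu(s)\le3C\|x\|_X\|y'\|_{Y'}.\tag{3.6}$$
Uniform approximation and (1.1) extend (3.6) to bounded $x,y'$. Restriction to the sets $\{|x|+|y'|\le k\}$ and monotone convergence extend it to all $x\in X$, $y'\in Y'$.

*Step 3.4: Reduction to finitely many matrices.* Let $\Gamma(s)$ be the set of tuples $(T_1,\dots,T_N)$ of matrices of rank at most one that satisfy (2.1) for $\nu=\nu_s$. It is nonempty by Lemma 2.3. Its graph is measurable, because (2.1) need only be tested on a countable dense set of pairs $(u,v)$. The von Neumann–Aumann theorem [3, Theorem III.22] gives a measurable selection. By (3.5) its sum is $T$, and by (3.6) it satisfies (3.1). ∎

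THEOREM 3.2. *Let $X\subset L^0(\Omega,\mathbb K^m)$ and $Y\subset L^0(\Omega,\mathbb K^n)$ be Banach M-spaces with full support, both regular or both perfect. For a multiplier $T$ from $X$ to $Y$ the following are equivalent:*

1) *$T$ factors through a Banach lattice;*

2) *$T$ has the L-property;*

3) *$T$ is a finite sum of multipliers of rank at most one.*

*Proof.* The implication 1)⇒2) is clear, and 2)⇒3) follows from Lemmas 3.1 and 2.1.

Assume 3) and write the summands as $T_ju=\langle u,a_j\rangle b_j$, with measurable $a_j,b_j$ and $|b_j|=1$. The space $K_j=\{\alpha:\alpha b_j\in Y\}$ with norm $\|\alpha b_j\|_Y$ is complete, since convergence in $Y$ implies a.e. convergence of a subsequence. So it is a Köthe space. The maps $x\mapsto(\langle x,a_j\rangle)_j$ and $(\alpha_j)\mapsto\sum_j\alpha_jb_j$ factor $T$ through $\prod_jK_j$. ∎

THEOREM 3.3. *For a regular or perfect Banach M-space $X\subset L^0(\Omega,\mathbb K^m)$ with full support, conditions $(S1)$, $(S2)$ and $(S3)$ are equivalent. In particular, if $X$ is isomorphic to a complemented subspace of a Banach lattice, then it splits.*

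*Proof.* Clearly $(S1)\Rightarrow(S2)\Rightarrow(S3)$. Under $(S3)$ the identity of $X$ has the L-property. Theorem 3.2 and Lemma 2.2 then give $(S1)$. ∎

REMARK 3.4. The implication $(S3)\Rightarrow(S1)$ fails for general M-spaces, already for $\Omega=\mathbb N$ and $m=2$.

Let $(A_t)_{t\in[0,1]}$ be infinite subsets of $\mathbb N$ with finite pairwise intersections. List all bounded sequences of real rank-one idempotent $2\times2$ matrices as $(\pi^t)_{t\in[0,1]}$. For each $t$ fix a cluster point of $(\pi^t_k)_{k\in A_t}$, and a unit vector $\theta_t$ that is not an eigenvector of it. Let $X$ be the closure in $\ell^\infty(\mathbb R^2)$ of
$$c_0(\mathbb R^2)+\sum_t\ell^\infty(A_t)\,\theta_t .$$
With only finitely many indices $t$, this sum splits in an orthonormal frame, so it is $\sqrt2$-isomorphic to a Banach lattice. A small perturbation argument shows that $X$ has l.u.st.

On the other hand, every $x\in X$ satisfies $\operatorname{dist}(x_k,\mathbb R\theta_t)\to0$ along $A_t$. Hence $\pi^t(1_{A_t}\theta_t)\notin X$. Every multiplier of $X$ is a bounded sequence, so $X$ has no idempotent multiplier of rank one and does not split.

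We leave open whether $(S2)$ implies $(S1)$ for spaces that are neither regular nor perfect.

**4. Nonlinear maps on non-solid Banach M-spaces.** In this section the scalars are real. We use the following known result.

THEOREM 4.1 (Johnson–Maurey–Schechtman [9]). *Suppose that a linear operator between finite-dimensional normed spaces equals $\psi\circ\varphi$, where $\varphi$ is a Lipschitz map into a separable Banach space $Z$ and $\psi$ is a Lipschitz map on $Z$. Then, for every $\varepsilon>0$, it factors linearly through $L^2([0,1],Z)$ with constant $(1+\varepsilon)\operatorname{Lip}\varphi\operatorname{Lip}\psi$.*

THEOREM 4.2. *Let $X,Y$ be real spaces as in Theorem 3.2. Suppose that a multiplier $T$ equals $\psi\circ\varphi$, where $Z$ is a Banach lattice and $\varphi\colon X\to Z$, $\psi\colon Z\to Y$ are uniformly continuous. Then $T$ is a finite sum of multipliers of rank at most one. In particular, $(S1)$ and $(S4)$ are equivalent for regular or perfect $X$.*

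*Proof.* After a translation, $\varphi(0)=0$ and $\psi(0)=0$. By uniform continuity there is $L$ such that both maps send points at distance $r$ to points at distance at most $Lr+L$.

Fix finite-dimensional $F\subset X$ and $G\subset Y'$, and let $q\colon Y\to G^*$ be the canonical contraction. For a free ultrafilter $\mathcal U$ on $\mathbb N$, the ultrapower $Z_{\mathcal U}$ is a Banach lattice. Define
$$\tilde\varphi(x)=\big(\varphi(kx)/k\big)_{\mathcal U}\quad(x\in F),\qquad\tilde\psi\big((z_k)_{\mathcal U}\big)=\lim_{\mathcal U}q\psi(kz_k)/k .$$
Both maps are $L$-Lipschitz, and $\tilde\psi\circ\tilde\varphi=qT|_F$.

Let $Z_0$ be the separable closed sublattice generated by $\tilde\varphi(F)$. By Theorem 4.1, $qT|_F$ factors through the Banach lattice $L^2([0,1],Z_0)$ with constant $2L^2$. So $T$ has the L-property, and Theorem 3.2 applies. The last assertion follows from Lemma 2.2 with $T=I$. ∎

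Following [15, 17], let $\operatorname{Arm}(X)$ be the set of measurable multifunctions $\mathbf b$ with balanced convex compact values whose set $\operatorname{Sel}\mathbf b$ of measurable selections lies in $X$.

A *Lipschitz truncation* of $X$ is a Lipschitz superposition operator $N_f\colon X\to X$, $N_fx=f(\cdot,x(\cdot))$, of the following kind. The function $f$ is Carathéodory, and for some $\mathbf b\in\operatorname{Arm}(X)$ whose values have nonempty interior, $f(s,\cdot)$ is a retraction of $\mathbb R^m$ onto $\mathbf b(s)$ for a.a. $s$.

If an integral functional $G$ is Lipschitz on balls, then $G\circ N_f$ is a globally Lipschitz integral functional that agrees with $G$ on $\operatorname{Sel}\mathbf b$. The next theorem says when this device is available.

THEOREM 4.3. *A regular or perfect Banach M-space $X\subset L^0(\Omega,\mathbb R^m)$ with full support admits a Lipschitz truncation if and only if it splits.*

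*Proof.* If $X=K_1\times\dots\times K_m$, choose strictly positive $w_j\in K_j$ and truncate the $j$th coordinate at $\pm w_j$. For the converse, let $N_f$ be a Lipschitz truncation with constant $L$.

*Step 4.1: Smoothed derivatives are multipliers.* By [15, Theorem 3] (see also [17, (3.7)]), there are $e_1,\dots,e_m\in X$ with
$$\sum_j[-1,1]e_j(s)\subset\mathbf b(s)\subset(m+\tfrac12)\sum_j[-1,1]e_j(s)\quad\text{a.e.}$$
They form a frame, which we take as coordinates. Let $\mathcal F$ be the set of all $\phi\in L^\infty(\mathbb R^m,\mathbb R^m)$ whose components are bounded by $m+\frac12$ and which equal the identity on $[-1,1]^m$. This set is weak* compact and contains $f(s,\cdot)$ for a.a. $s$.

Fix a smooth probability density $\rho$ with compact support in $(-1,1)^m$, and put $F(s,\cdot)=\rho*f(s,\cdot)$. Constant functions belong to $X$. So for $u\in\mathbb R^m$, $x\in X$, $x'\in X'$ and $t>0$, Tonelli's theorem gives
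$$\int_\Omega\big|\langle F(s,u+tx(s))-F(s,u),x'(s)\rangle\big|\,d\mu(s)\le Lt\|x\|_X\|x'\|_{X'} .$$
Divide by $t$ and let $t\to0$. By Fatou's lemma and Lemma 2.1, $s\mapsto D_uF(s,u)$ is a multiplier of $X$ for every $u$. Its entries are bounded.

*Step 4.2: A multiplier with separated eigenvalues.* For every $\phi\in\mathcal F$, the map $\rho*\phi$ satisfies the hypotheses of Lemma 2.4. Hence some noncommutative polynomial in finitely many matrices $D(\rho*\phi)(u_i)$ has $m$ distinct real eigenvalues. These matrices depend weak* continuously on $\phi$. So the same polynomial and points work on a neighbourhood of $\phi$, with a uniform gap between the eigenvalues.

Finitely many such neighbourhoods cover $\mathcal F$. By Step 4.1 we obtain $\delta>0$ and finitely many multipliers with bounded entries such that, for a.a. $s$, one of them has $m$ real eigenvalues at mutual distances greater than $\delta$. Let $T(s)$ be the first that does. Then $T$ is a multiplier, and its eigenvalues $\lambda_1<\dots<\lambda_m$ belong to $L^\infty$.

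The spectral projections
$$\pi_j=\prod_{k\ne j}\frac{T-\lambda_kI}{\lambda_j-\lambda_k}$$
are therefore multipliers of rank one with sum $I$. Lemma 2.2 completes the proof. ∎

**5. Non-solid generalized Orlicz spaces.** Let $\mu$ be nonatomic and let $M\colon\Omega\times\mathbb R^m\to[0,\infty)$ be a generalized Young function. This means that $M$ is measurable in $s$, and that $M(s,\cdot)$ is convex and even, vanishes at $0$, and has a bounded zero set. The space $L^M=L^M(\Omega,\mathbb R^m)$ carries the Luxemburg norm. We write $I_M(x)=\int_\Omega M(s,x(s))\,d\mu(s)$ and consider the following condition:

$(D_m)$ There are a measurable basis $b_1(s),\dots,b_m(s)$ of $\mathbb R^m$, a constant $c>0$ and a function $a\in L^1$ such that
$$\sum_jM(s,ct_jb_j(s))\le M\Big(s,\sum_jt_jb_j(s)\Big)+a(s)$$
for a.a. $s$ and all $t\in\mathbb R^m$.

Convexity gives the opposite inequality with $c=m$ and $a=0$. So $(D_m)$ says that $M$ is equivalent to a sum of $m$ Young functions of one variable.

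COROLLARY 5.1 (of Theorems 3.3, 4.2, 4.3). *Let $\mu$ be nonatomic. For $X=L^M$, each of the conditions $(S1)$–$(S5)$ is equivalent to $(D_m)$. If $M$ does not depend on $s$, then the basis in $(D_m)$ can be taken constant, with $a$ constant when $\mu(\Omega)<\infty$ and $a=0$ when $\mu(\Omega)=\infty$.*

*Proof. Step 5.1: $L^M$ is perfect.* It has full support because $M$ is finite. Let $M^*$ be the convex conjugate of $M$. Young's inequality gives $\|x'\|_{X'}\le1+I_{M^*}(x')$.

Suppose that $\|x\|_{X''}\le1$, and choose a measurable $x'(s)\in\partial M(s,x(s))$. For every set $A$ with $I_{M^*}(1_Ax')<\infty$,
$$I_M(1_Ax)+I_{M^*}(1_Ax')=\int_A\langle x,x'\rangle\,d\mu\le1+I_{M^*}(1_Ax').$$
Such sets exhaust $\Omega$, so $\|x\|_X\le1$. Thus $(S1)$–$(S5)$ are equivalent for $L^M$.

*Step 5.2: Multipliers of $L^M$.* Let $T$ be a multiplier of norm at most $1/c$. If $I_M(x)<\infty$, divide $\Omega$ into at most $I_M(x)+1$ sets, on each of which the modular of $x$ is at most one. This gives $I_M(cTx)\le I_M(x)+1$.

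Let $u_1=0,u_2,\dots$ be dense in $\mathbb R^m$ and put
$$a_k(s)=\max_{i\le k}\big[M(s,cT(s)u_i)-M(s,u_i)\big]\ge0 .$$
Apply the preceding inequality to a measurable maximizer, restricted to sets where its modular is finite. It follows that $\int a_k\,d\mu\le1$. Hence $a=\sup_ka_k$ is integrable, and
$$M(s,cT(s)u)\le M(s,u)+a(s)\quad\text{for a.a. }s\text{ and all }u.\tag{5.1}$$
Conversely, (5.1) with $a\in L^1$ makes $T$ a multiplier.

Now let $\pi_j(s)$ be the coordinate projections of a measurable basis. Condition $(D_m)$ gives (5.1) for each $\pi_j$, and so implies $(S1)$. If $(S1)$ holds, average (5.1) over $j$ and use $M(s,u/m)\le M(s,u)/m$. This yields $(D_m)$.

*Step 5.3: $M$ independent of $s$.* If $\mu(\Omega)<\infty$, freeze $s$ at a point where the inequality in $(D_m)$ holds. If $\mu(\Omega)=\infty$, choose such points $s_k$ with $a(s_k)\to0$. The sublevel sets of $M$ are bounded, so the matrices $\pi_j(s_k)$ are bounded. Along a subsequence they converge to the coordinate projections of a basis, and this basis satisfies $(D_m)$ with $a=0$. ∎

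EXAMPLE 5.2. I. Chlebicka and P. Nayar [4] constructed Young functions that no linear change of variables reduces to a sum of functions of one variable. Here is an explicit function of that kind. With $\theta_k=(\cos k,\sin k)$ put
$$M(u)=|u|^2+\sum_{k\ge1}k!\,\big(|\langle u,\theta_k\rangle|-k!\big)_+^2\qquad(u\in\mathbb R^2).$$
Then $|u|^2\le M(u)\le|u|^2+2|u|^3$.

Let $r_k=\sqrt k\,k!$. Every unit vector $\theta$ is the limit of a subsequence of $(\theta_k)$, and along this subsequence $M(r_ku)/(k!\,r_k^2)\to\langle u,\theta\rangle^2$. So an inequality $M(c\pi u)\le M(u)+a$ forces $c|\langle\pi u,\theta\rangle|\le|\langle u,\theta\rangle|$ for all $u$ and $\theta$. Every nonzero vector is then an eigenvector of $\pi$, and $\pi$ cannot have rank one.

Hence $L^M([0,1],\mathbb R^2)$ is neither isomorphic to a complemented subspace of a Banach lattice nor uniformly homeomorphic to a Banach lattice, and it admits no Lipschitz truncation.

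EXAMPLE 5.3. Let $K$ be any superreflexive Köthe space with full support over a nonatomic measure. No symmetry is assumed. The Kalton–Peck space $Z(K)$ consists of the pairs $(y,x)$ for which
$$\|x\|_K+\big\|y-x\log(|x|/\|x\|_K)\big\|_K<\infty .$$
This expression is equivalent to the norm of a reflexive Banach M-space [10, 11]. We show that $Z(K)$ satisfies none of $(S1)$–$(S5)$.

Let $(y,x)\mapsto(ay+bx,cy+dx)$ be a multiplier. Cover $\Omega$ by countably many sets $B$ with $1_B\in K$, on which the coefficients are bounded and each of $c$, $d$, $a-d$ is either zero or bounded away from zero. Take $A\subset B$ with $\|1_A\|_K=e^{-t}$, where $t\to\infty$.

The vectors $(1,0)1_A$ and $(t,1)1_A$ have norm of order $e^{-t}$. The image of the first shows that $\|(tc+O(1))1_A\|_K=O(e^{-t})$, so $c=0$ on $B$. The image of the second then shows that $\|(t(a-d)+O(1))1_A\|_K=O(e^{-t})$, so $a=d$ on $B$. Thus no multiplier is an idempotent of rank one.

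**6. Spectral measures of finite multiplicity.** A *spectral measure* on a real or complex Banach space $Y$ is a strongly countably additive map $P$ from a σ-algebra on a set $\Omega$ to the bounded operators on $Y$, with $P(\Omega)=I$ and $P(A\cap B)=P(A)P(B)$ [6]. The *cyclic subspace* of $y\in Y$ is the closed span of the vectors $P(A)y$. We say that $P$ is *generated by $m$ vectors* if the sum of their cyclic subspaces is dense in $Y$.

THEOREM 6.1. *Let $Y$ have l.u.st. and let $P$ be a spectral measure on $Y$ generated by $m<\infty$ vectors. Then $Y$ is a topological direct sum of at most $m$ cyclic subspaces. Moreover, there is an isomorphism of $Y$ onto a product of at most $m$ regular Köthe spaces on subsets of $\Omega$ which carries each $P(A)$ to multiplication by $1_A$.*

*Proof.* Let $y_1,\dots,y_m$ be generating vectors. The Bartle–Dunford–Schwartz theorem [6] gives a finite measure $\mu$ such that $\mu(A)=0$ implies $P(A)y_j=0$ for all $j$, and hence $P(A)=0$. Complete $\mu$. The formula $\alpha y=(\int\alpha\,dP)y$ makes $Y$ an $L^\infty(\mu)$-module. We use the equivalent norm $\sup_{|\alpha|\le1}\|\alpha y\|$.

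For $\gamma\in Y^*$ let $\hat\gamma\in L^1(\Omega,\mathbb K^m)$ be the density of $A\mapsto(\gamma(P(A)y_j))_j$. The map $\gamma\mapsto\hat\gamma$ is an injective module map, so it represents $Y^*$ as a Banach M-space.

Partition $\Omega$ into the sets $\Omega_r$ on which this space has rank $r$. We have $P(\Omega_0)=0$, and each $P(\Omega_r)Y$ is complemented in $Y$ and so has l.u.st. A sum of cyclic subspaces living on different sets $\Omega_r$ is cyclic. We may therefore assume that the rank is a constant $r\le m$. Then $\hat\gamma=Ew$, where $E(s)$ is an injective $m\times r$ matrix and $w$ ranges over a Banach M-space $W\subset L^0(\Omega,\mathbb K^r)$ with full support, isometric to $Y^*$.

For $y=\sum_j\alpha_jy_j$ with $\alpha\in L^\infty(\Omega,\mathbb K^m)$ we have
$$\gamma(y)=\int_\Omega\langle E^{\mathsf T}\alpha,w\rangle\,d\mu .$$
Thus $y\mapsto E^{\mathsf T}\alpha$ is a well-defined isometric module map into $W'$. It extends to all of $Y$, and its image $X$ is a Banach M-space. This space has full support because $E^{\mathsf T}$ is surjective, and it is regular because $P$ is countably additive.

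By Theorem 3.3, $X$ splits into regular Köthe spaces $K_1,\dots,K_r$. Each $K_j$ is the cyclic subspace of any of its strictly positive elements. ∎

COROLLARY 6.2 (of Theorem 6.1). *Let $\int\lambda\,dP(\lambda)$ be a scalar-type spectral operator on a complemented subspace of a complex Banach lattice, for example on $L^p$. If $P$ is generated by finitely many vectors, then the operator is similar to multiplication by $\lambda$ on a finite product of Köthe spaces on subsets of its spectrum.*
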